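\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short derivation of the capacity and the error floor of the global jitter channel.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a probe storage device $N$ probes read $N$ bits at once. A positioning error multiplies all the signals by one random amplitude $p\geq0$, and white Gaussian noise of strength $\sigma$ is added. Hambrey, Parnell and Zaboronski found the large-$N$ capacity of this channel. For Gaussian jitter and a Gaussian pulse they showed that it tends to $1$ bit only as a power of $\sigma$, and that all long codes of a fixed positive rate confined to a single reading have an error floor with the same exponent.

We derive these results from one pointwise inequality, which says that it is safe for the receiver to underestimate the amplitude. The argument is short and elementary. It also shows that ignorance of $p$ costs at most $\log_2(2N)/N$ bits per probe, for every $\sigma>0$ and every law of $p\geq 0$. In the Gaussian case it gives the exact large-$N$ error floor of the best codes and the leading term of the large-$N$ capacity deficit as $\sigma\to0$.
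\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{robe} storage devices read data with thousands of nanoscale tips mounted on one moving array. When the array misses its intended position, all the tips lose signal together. Hambrey, Parnell and Zaboronski \cite{HPZ} modelled this effect by the \emph{global jitter channel}, in which $N$ binary channels with additive white Gaussian noise (AWGN) of strength $\sigma$ share an unknown amplitude $p$. Their main result has three parts.
\begin{enumerate}
\item As $N\to\infty$, the capacity per probe with uniform inputs tends to the average over $p$ of the binary AWGN capacity.
\item For Gaussian jitter and a Gaussian pulse, this limit falls short of $1$ bit by an amount whose order as $\sigma\to0$ lies between $\sigma^\gamma/\sqrt{\ln(1/\sigma)}$ and $\sigma^\gamma$. The exponent $\gamma$ is defined in Section \ref{sec:model}.
\item In the same setting, take any codes of a fixed rate $R>0$ which are \emph{non-interleaved}, so that a codeword occupies one reading of the array. As $N\to\infty$, their error probability stays above an explicit floor of order $\sigma^\gamma/\sqrt{\ln(1/\sigma)}$.
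\end{enumerate}
Our purpose is to give one simple proof of all three parts, and of the matching random coding bound.

Each part has a counterpart in the theory of block interference and fading \cite{MS,OSW}, where it is proved by its own method. For the first, \cite{HPZ} bounds the information gained about $p$ through the asymptotics of a mixture integral. The shortest alternative known to us combines the chain rule with the maximum entropy property of the Gaussian law, see e.g. \cite{DMB}. It bounds the loss per probe by $\frac1{2N}\log_2(1+N\operatorname{Var}(p)/\sigma^2)$. That argument is brief, but it serves the first part only, and its bound diverges as $\sigma\to0$. Power laws like the second part are obtained by integrating two-sided estimates of the AWGN capacity against the density of $p$ \cite{HPZ}, or by Mellin transforms \cite{RR}. For error probabilities, \cite{HPZ} uses Fano's inequality, Gallager's exponent and Laplace's method. The exact floor for power-constrained fading channels follows from the second-order analysis in \cite{YDKP}. A recent elementary proof \cite{HY} compares the mixed channel with its components on small cells of parameters and typical noise vectors, and applies a strong converse to each component.

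We work instead with the single inequality (\ref{eq:key}), which is checked by substitution. Because it has no error term, we never have to estimate $p$, bound the information about $p$, or control the effect of a small change in $p$. The second part needs no separate analysis of the density of $p$ either, since the capacity deficit is the error floor averaged over the code rate.

Section \ref{sec:model} fixes the model and Section \ref{sec:det} proves the inequality. Section \ref{sec:cap} deduces the first two parts of the result, Section \ref{sec:rcb} the random coding bound and Section \ref{sec:floor} the third part. Section \ref{sec:concl} sums up. The Appendix verifies the familiar properties of the AWGN capacity that we use. We rely on no result of \cite{HPZ}, and we do not revisit its separate studies of threshold detection and Reed-Solomon decoding.

\section{Channel Model}\label{sec:model}

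After division by $\sigma>0$, one reading of the array is
\begin{equation}
r_k=xa_k+n_k,\quad k=1,\ldots,N,\qquad x=p/\sigma.
\label{eq:chan}
\end{equation}
The word $\av\in\{0,1\}^N$, the amplitude $p\geq0$ and the standard normal variables $n_k$ are independent. The law of $p$ does not depend on $N$ or $\sigma$. It is arbitrary unless we say otherwise, and we write $G(t)=\Pr(p<t)$. The symbol $\log$ denotes the binary logarithm, $t^+=\max(t,0)$, and $SE$ is the event of a sector (block) error.

The binary AWGN capacity at a known amplitude $y\geq0$ is
\begin{equation}
F(y)=1-\E\log\left(1+e^{yz-y^2/2}\right),
\label{eq:F}
\end{equation}
where $z$ is standard normal. As recalled in the Appendix, $F$ is continuous and strictly increasing, $F(0)=0$, and
\begin{equation}
0<1-F(y)\leq3e^{-y^2/8}.
\label{eq:Ftail}
\end{equation}
So each rate $R\in[0,1)$ has a unique critical amplitude $x_R$ with $F(x_R)=R$.

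By the \emph{Gaussian case} we mean $p=e^{-J^2/W^2}$, where $W>0$ is the pulse width and the jitter $J$ is normal with mean zero and variance $\sigma_J^2>0$. Put $\gamma=W^2/(2\sigma_J^2)$. For $0<t<1$ and $u=\ln(1/t)$,
$$
G(t)=\Pr\left(|J|>W\sqrt u\right)=\operatorname{erfc}\sqrt{\gamma u},
$$
and the textbook bounds on the normal tail \cite{Gordon} read
\begin{equation}
\frac{2\gamma u}{1+2\gamma u}\,\frac{t^\gamma}{\sqrt{\pi\gamma u}}
\leq G(t)\leq\frac{t^\gamma}{\sqrt{\pi\gamma u}}.
\label{eq:mills}
\end{equation}
Since $\operatorname{erfc}v\leq e^{-v^2}$ for $v\geq0$, and $G\leq1$, we also have
\begin{equation}
G(t)\leq t^\gamma\quad\text{for all }t>0.
\label{eq:chern}
\end{equation}

\section{A Detector Which Underestimates the Amplitude}\label{sec:det}

What happens if the receiver does not know $x$ and simply assumes a value $y$? Let $f_y(\rv\mid\bv)$ be the output density for the word $\bv$ at amplitude $y$, and let $g_y(\rv)=2^{-N}\sum_\bv f_y(\rv\mid\bv)$. The receiver gives $\bv$ the score
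\begin{equation}
\Lambda_y(\bv,\rv)=\frac{f_y(\rv\mid\bv)}{g_y(\rv)}
=\prod_{k=1}^N\frac{2}{1+e^{(1-2b_k)y(r_k-y/2)}}.
\label{eq:score}
\end{equation}
For each $\rv$ the scores of the $2^N$ words have average $1$.

Now evaluate the score of the recorded word $\av$. Put $z_k=(1-2a_k)n_k$. By (\ref{eq:chan}), the $k$-th exponent in (\ref{eq:score}) equals
$$
yz_k-y^2/2-a_ky(x-y).
$$
If $0\leq y\leq x$, the last term can only raise the score. Therefore
\begin{equation}
\boxed{\ \log\Lambda_y(\av,\rv)\geq S(y)\quad\text{for }0\leq y\leq x,\ }
\label{eq:key}
\end{equation}
with equality at $y=x$, where
$$
S(y)=\sum_{k=1}^N\left[1-\log\left(1+e^{yz_k-y^2/2}\right)\right].
$$
Whatever the law of $\av$, the $z_k$ are independent standard normal variables, independent of $(\av,x)$. So $S(y)$ is a sum of $N$ independent, identically distributed terms of mean $F(y)$. Hence
\begin{equation}
\E S(y)=NF(y),\qquad S(y)/N\to F(y)
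\label{eq:lln}
\end{equation}
in probability. Both statements hold conditionally on $x$ as well, in which case $y$ may depend on $x$.

Tuning a decoder to the worst member of a family of channels is a known idea, see Csisz\'ar and Narayan \cite{CN} and Abbe and Zheng \cite{AZ}. Inequality (\ref{eq:key}) is a pointwise analogue, for our channel, of the one-sidedness condition of \cite{AZ}.

\section{Shannon Capacity and Its Power Law.}\label{sec:cap}

Let $C$ be the maximum of $I(\av;\rv)/N$ over the laws of $\av$, let $C_{i.u.d.}$ be its value for uniform $\av$, and put $C_\infty=\E F(x)$. We claim that for every $N$, every $\sigma>0$ and every law of $p\geq0$,
\begin{equation}
C_\infty-\frac{\log(2N)}{N}\leq C_{i.u.d.}\leq C\leq C_\infty.
\label{eq:cap}
\end{equation}
In particular, both capacities converge to $C_\infty$.

The idea is to round the conditional capacity $NF(x)$ down to a whole number of bits. This loses less than one bit and leaves only $N$ cases, which the receiver can try all at once.

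Let $\av$ be uniform, put $y_j=x_{j/N}$ and define
$$
\Lambda=\frac1N\sum_{j=0}^{N-1}\Lambda_{y_j}.
$$
Then $2^{-N}\Lambda(\cdot,\rv)$ is a probability distribution on words. Comparing it with the true posterior by Gibbs' inequality gives $I(\av;\rv)\geq\E\log\Lambda(\av,\rv)$. Keep only the term $j=\lfloor NF(x)\rfloor$ of $\Lambda$. For this term $y_j\leq x$, so (\ref{eq:key}) and (\ref{eq:lln}) yield
\begin{align*}
I(\av;\rv)&\geq\E S(y_j)-\log N\\
&=\E\lfloor NF(x)\rfloor-\log N\geq NC_\infty-\log(2N).
\end{align*}
In the other direction, for any law of $\av$,
$$
I(\av;\rv)\leq I(\av;\rv\mid x)\leq\E\log\Lambda_x(\av,\rv)=NC_\infty.
$$
The first step holds because $\av$ and $x$ are independent. The second is Gibbs' inequality again, with $g_x$ in place of the true density of $\rv$ given $x$. This proves (\ref{eq:cap}).

The reduction of a family of channels to finitely many goes back to \cite{BBT}, and finitely many posterior scores are combined in \cite{AZ}. We borrow the equal steps in capacity from Tal and Vardy \cite{TV}, who use them to quantise channel outputs.

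How fast does $C_\infty$ approach $1$ bit? Since $1-F(x)$ is the length of the set of rates $R\in(0,1)$ with $x<x_R$,
\begin{equation}
1-C_\infty=\int_0^1G(\sigma x_R)\,dR.
\label{eq:area}
\end{equation}
Consider the Gaussian case. The integrand is nondecreasing in $R$ and obeys (\ref{eq:chern}). So for all $\sigma>0$ and $0<R<1$,
\begin{equation}
(1-R)\,G(\sigma x_R)\leq1-C_\infty\leq K\sigma^\gamma,
\label{eq:two}
\end{equation}
where $K=\int_0^1x_R^\gamma\,dR$. By (\ref{eq:Ftail}) we have $x_R^2\leq8\ln\frac3{1-R}$, so every positive power of $x_R$ is integrable and $0<K<\infty$. In view of (\ref{eq:mills}), the two sides of (\ref{eq:two}) have the orders $\sigma^\gamma/\sqrt{\ln(1/\sigma)}$ and $\sigma^\gamma$ found in \cite{HPZ}. We have not needed the assumption of weak jitter made there.

A few more lines close the gap between the two orders:
\begin{equation}
1-C_\infty=\frac{(K+o(1))\,\sigma^\gamma}{\sqrt{\pi\gamma\ln(1/\sigma)}}
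\quad\text{as }\sigma\to0.
\label{eq:sharp}
\end{equation}
Indeed, let $L=\ln(1/\sigma)>0$ and fix $y>0$. By (\ref{eq:mills}),
$$
\sigma^{-\gamma}\sqrt{\pi\gamma L}\;G(\sigma y)\to y^\gamma.
$$
With $u=L-\ln y$ we have $\sqrt L\leq\sqrt{u^+}+\sqrt y$. By (\ref{eq:mills}) and (\ref{eq:chern}), the left hand side is therefore at most $y^\gamma(1+\sqrt{\pi\gamma y})$. Setting $y=x_R$, we get (\ref{eq:sharp}) from (\ref{eq:area}) by dominated convergence.

\section{The random coding bound.}\label{sec:rcb}

How well can a code perform within a single reading? Fix $0<R<1$ and draw $M=\lceil2^{NR}\rceil$ codewords independently and uniformly from $\{0,1\}^N$. Let $\overline{\Pr}(SE)$ be the error probability of maximum likelihood decoding without knowledge of $p$, averaged over the code and a uniform message. For every law of $p\geq0$,
\begin{equation}
\limsup_{N\to\infty}\overline{\Pr}(SE)\leq\Pr(p\leq\sigma x_R).
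\label{eq:rcb}
\end{equation}

To see this, fix $y>x_R$ and decode to the codeword with the highest score $\Lambda_y$, counting ties as errors. Maximum likelihood decoding does no worse. Given $(\av,x,\rv)$, each of the $M-1\leq2^{NR}$ other codewords is uniform, so its score has mean $1$. By Markov's inequality it reaches the score of $\av$ with probability at most $1/\Lambda_y(\av,\rv)$. The union bound and (\ref{eq:key}) give
$$
\overline{\Pr}(SE)\leq\Pr(x<y)+\E\min\left(1,2^{NR-S(y)}\right).
$$
As $F(y)>R$, the last term tends to zero by (\ref{eq:lln}). Letting $y\downarrow x_R$ proves (\ref{eq:rcb}).

\section{The error floor of an arbitrary non-interleaved code.}\label{sec:floor}

Can a carefully designed code do better? Fix $R>0$. For each $N$ take any code in $\{0,1\}^N$ with $M\geq2^{NR}$ equally likely messages, and any decoder, which may even be told $p$. For every law of $p\geq0$,
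\begin{align}
\Pr(SE)&\geq\E\left(1-\frac{F(x)}{R}-\frac1{NR}\right)^+,\label{eq:finite}\\
\liminf_{N\to\infty}\Pr(SE)&\geq\Pr(F(x)<R).\label{eq:floor}
\end{align}
The first bound contains the finite-$N$ bound which \cite{HPZ} obtains from Fano's inequality. The second improves on its limit.

Both follow from the equality case of (\ref{eq:key}) by the classical change of measure behind strong converses \cite{Wolf,VH}. Condition on $x$. Let $D_1,\ldots,D_M$ be the disjoint decision regions and let $\chi$ be the indicator of correct decoding. Since $2^{-S(x)}=g_x(\rv)/f_x(\rv\mid\av)$, we have $\E[2^{-S(x)}\mid x]=1$ and
$$
\E\left[\chi\,2^{-S(x)}\mid x\right]
=\frac1M\sum_{m=1}^M\int_{D_m}g_x(\rv)\,d\rv\leq2^{-NR}.
$$
Consequently
\begin{equation}
\E\left[2^{NR\chi-S(x)}\mid x\right]\leq2.
\label{eq:mom}
\end{equation}
Jensen's inequality turns (\ref{eq:mom}) into
$$
NR\Pr(\chi=1\mid x)-NF(x)\leq1,
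$$
which gives (\ref{eq:finite}). If $F(x)<R'<R$, Markov's inequality turns (\ref{eq:mom}) into
$$
\Pr(\chi=1\mid x)\leq\Pr(S(x)>NR'\mid x)+2^{1-N(R-R')},
$$
which tends to zero by (\ref{eq:lln}). Averaging over $x$ with Fatou's lemma gives (\ref{eq:floor}).

For $R\geq1$ the right hand side of (\ref{eq:floor}) equals $1$. For $0<R<1$ it equals $G(\sigma x_R)$, the integrand of (\ref{eq:area}). When $G$ is continuous, (\ref{eq:rcb}) and (\ref{eq:floor}) show that the error probability of the best code converges to $G(\sigma x_R)$.

In the Gaussian case the floor is thus a normal tail, and nothing remains to be integrated. If $u=\ln\frac1{\sigma x_R}\geq\frac12$, then $\frac{2\gamma u}{1+2\gamma u}\geq\frac{\gamma}{\gamma+1}$, and (\ref{eq:mills}) gives
\begin{equation}
\liminf_{N\to\infty}\Pr(SE)\geq
\frac{x_R^\gamma}{\gamma+1}\,
\frac{W\sigma^\gamma}{\sqrt{2\pi\sigma_J^2\ln\frac1{\sigma x_R}}}.
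\label{eq:final}
\end{equation}
Under the same restriction on $\sigma$, the floor in \cite[Section VII]{HPZ} has this form,\footnote{The factor $W$ is present in the density of $p$ in \cite[Eq. (3)]{HPZ} but is dropped in Section VII there. We have restored it: the channel depends on $W$ and $\sigma_J$ only through their ratio.} with the smaller prefactor
$$
\frac1{x_R}\int_0^{x_R}y^\gamma\left(1-\frac{F(y)}R\right)dy
<\frac{x_R^\gamma}{\gamma+1}.
$$
This completes the proof of the third part of the result.

\section{Conclusion}\label{sec:concl}

The capacity, the random coding bound and the error floor of the global jitter channel all come from the score (\ref{eq:score}). Averaging it over $N$ assumed amplitudes gives the capacity. Using one amplitude just above $x_R$ gives the random coding bound. Using the true amplitude gives the converses.

For any continuous law of $p\geq0$, the best long non-interleaved codes of rate $R\in(0,1)$ fail with limiting probability $G(\sigma x_R)$, and the area under this curve is the capacity deficit $1-C_\infty$. This explains why the same exponent $\gamma$ governs both quantities in the Gaussian case. The capacity formula is also accurate for arrays of realistic size: by (\ref{eq:cap}), at $N=4096$ its error is below $0.0032$ bits per probe at every noise level.

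\appendix[Properties of the function $F$]

Clearly $F(0)=0$ and $F<1$. For $t\geq0$ we have $\log(1+t)\leq2\log(1+\sqrt t)\leq3\sqrt t$. So the logarithm in (\ref{eq:F}) is at most $3e^{yz/2-y^2/4}$, which has mean $3e^{-y^2/8}$. This proves (\ref{eq:Ftail}). For $y\leq Y$ the same bound is at most $3e^{Y|z|/2}$, so $F$ is continuous by dominated convergence.

Monotonicity follows from (\ref{eq:key}), whose proof used none of these properties. Take $N=1$, a uniform bit and constants $x>y\geq0$. The true posterior $\Lambda_x/2$ differs from $\Lambda_y/2$ unless $r_1=(x+y)/2$. Gibbs' inequality is therefore strict:
$$
F(x)=\E\log\Lambda_x(\av,\rv)>\E\log\Lambda_y(\av,\rv)\geq F(y).
$$

\end{document}
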